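# Pareto Pruning with Few Approval Objectives: Doubly Exponential Barriers and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto pruning asks for $k$ alternatives that represent a Pareto front well. For $d$ approval objectives, Boehmer and Wittmann optimize uniformity, coverage, and directed coverage by examining up to $2^{2^d}$ slates. We study how far this bound can be improved.

We encode 3-SAT with $n$ clauses using only $\log n+\frac52\log\log n+O(\log\log\log n)$ objectives. Hence, for each measure, a better-than-2 approximation in time $2^{O(2^d/d^{5/2+\delta})}$ would solve 3-SAT in time $2^{O(n/(\log n)^{\delta/2})}$.

For uniformity, we attain the exponent $5/2$. Our algorithm runs in time $2^{O(2^d\log^6 d/d^{5/2})}$. It is a $4/3$-approximation in general and is exact if all approval counts have the same parity, as they do in our hard instances. For $(\max,+)$-circuits solving the underlying weighted problem, the exponent $5/2$ is optimal without any complexity assumption.

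## 1 Introduction

A decision maker who faces several objectives can rarely inspect every Pareto optimal alternative. The *Pareto pruning* problem therefore asks for a fixed number of alternatives that optimize some measure of representation. Boehmer and Wittmann [2025] compared three such measures: uniformity, coverage, and their own directed coverage. Reading objectives as voters led them to *approval objectives*, which either accept or reject each alternative.

For approval objectives, they showed that all three problems are NP-hard in general and polynomial-time solvable for every fixed number $d$ of objectives. These results are far apart. The algorithm enumerates up to $2^{2^d}$ slates, and Sperner's theorem only lowers this to $2^{O(2^d/\sqrt d)}$. The hardness proof uses polynomially many objectives in the size of the input graph, so it is consistent with a $2^{O(d)}$-time algorithm. We ask which dependence on $d$ is needed.

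### 1.1 Our Contributions

In Section 3.2, we construct hard instances with very few objectives. They show that improving on the running time $2^{2^d/d^{5/2}}$ by a power of $d$ in the exponent would save a power of $\log n$ in the exponent for 3-SAT. This holds for all three measures and every approximation ratio below 2.

In Section 3.3, we reach this barrier for uniformity, up to polylogarithmic factors in the exponent. The algorithm returns an optimal slate unless the optimum equals 4, in which case it may return a slate of uniformity 3. We also give exact algorithms for all three measures with weaker bounds (see Table 1).

In Section 3.4, we prove unconditional matching bounds for pure dynamic programs that solve the weighted problem behind our algorithm.

## 2 Preliminaries

An instance consists of an integer $k$ and a set $A\subseteq\{0,1\}^d$ of Pareto optimal *alternatives*. Thus $A$ is an *antichain*: none of its elements dominates another. We write $|x|$ for the number of approvals of $x$. A *layer* consists of all points with a given number of approvals, and $A$ is *flat* if it lies in one layer.

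Let $\|x-y\|=\sum_i|x_i-y_i|$ and $\|x-y\|_+=\sum_i\max(x_i-y_i,0)$. A *slate* is a set $S\subseteq A$ of size $k$. Its *uniformity* (for $k\geq2$), *coverage*, and *directed coverage* are

$$I_U(S)=\min_{x\ne y\in S}\|x-y\|,\qquad I_C(S)=\max_{a\in A}\min_{s\in S}\|a-s\|,\qquad I_{DC}(S)=\max_{a\in A}\min_{s\in S}\|a-s\|_+.$$

Uniformity is maximized and the other two are minimized. In a flat instance, all distances are even and $I_{DC}=I_C/2$.

The *conflict graph* $G_W$ of a set $W\subseteq\{0,1\}^d$ joins the points at distance exactly 2. An antichain has no two points at distance 1. A slate therefore has uniformity at least 3 if and only if it is independent in $G_A$.

Logarithms are binary, and we abbreviate
$$N=2^d/d^{3/2},\qquad B=2^d/d^{5/2}.$$
We assume throughout that size parameters are sufficiently large. All our algorithms are deterministic.

## 3 Algorithmic Analysis

| Measure | Guarantee | Exponent achieved | Barrier [Cor. 3] |
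|---|---|---|---|
| Uniformity | exact for equal parities, ratio $4/3$ in general | $2^d\log^6d/d^{5/2}$ [Th. 4] | $2^d/d^{5/2+\delta}$ |
| Uniformity | exact | $2^d\log d/d^{2}$ [Pr. 5] | $2^d/d^{5/2+\delta}$ |
| Coverage, dir. coverage | exact | $2^d\log d/d^{3/2}$ [Pr. 5] | $2^d/d^{5/2+\delta}$ |

*Table 1: An entry $E$ stands for running time $2^{O(E)}$. Reaching the last column for some $\delta>0$ would give the 3-SAT algorithm of Corollary 3.*

### 3.1 Connections to Codes and Hypercube Graphs

Maximizing uniformity means finding a good error-correcting code inside a given antichain. Gunby et al. [2023] determined the largest size of such codes up to constant factors. Eiben et al. [2024] studied the algorithmic problem for arbitrary sets of binary vectors. They proved NP-hardness at constant distance by subdividing edges, in a dimension linear in the size of the graph. De Berg et al. [2020] obtained tight bounds for geometric problems by economically wiring hard instances into grids of fixed dimension. We follow this strategy in a layer of growing dimension.

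Separators save only a factor $\sqrt d$ on the hypercube, whose treewidth is $\Theta(2^d/\sqrt d)$ [Chandran and Kavitha, 2006]. Rosenthal [2019] saved a factor $d$ for *average-case* subgraph isomorphism with a hypercube pattern. Theorem 4 rests on a comparable saving for independent sets in the worst case.

### 3.2 Hard Instances

Our construction places a subdivision of an arbitrary graph of maximum degree 4 in a layer. Each edge becomes a wire, and each point of a wire stores a position, a time, and a checksum. Each of the three has a cost in the size $2^d$ of the cube:

- Keeping the position in a layer costs a factor $\sqrt d$.
- The time costs a factor of about $d$.
- The checksum, which keeps wires from touching, costs another factor $d$.

Everything else costs only $(\log d)^{O(1)}$. The proofs are in Appendix B.

**Theorem 1.** *Given an $n$-vertex graph $G$ of maximum degree at most 4, one can compute in polynomial time a flat set $A\subseteq\{0,1\}^d$ with*
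$$2^d\le n(\log n)^{5/2}(\log\log n)^{O(1)}$$
*such that $G_A$ is a subdivision of $G$ in which every edge has become a path of length $5 \bmod 6$.*

These lengths let us track independent sets and dominating sets through the subdivision.

**Theorem 2.** *For each of the three measures, a 3-CNF formula with $n$ clauses can be transformed in polynomial time into a flat instance with $d=\log n+\frac52\log\log n+O(\log\log\log n)$ objectives whose optimum is as follows.*

| | $I_U$ | $I_C$ | $I_{DC}$ |
|---|---|---|---|
| *satisfiable* | $\ge4$ | $\le2$ | $\le1$ |
| *unsatisfiable* | $2$ | $\ge4$ | $\ge2$ |

**Corollary 3.** *Suppose that an algorithm approximates one of the three measures on flat instances within a ratio below 2.*

1. *If it runs in time $2^{O(2^d/d^{5/2+\delta})}$ for some $\delta>0$, then 3-SAT with $n$ clauses is solvable in time $2^{O(n/(\log n)^{\delta/2})}$.*
2. *If it runs in time $2^{O(c^d)}$ for some $c<2$, then 3-SAT with $n$ clauses is solvable in time $2^{O(n^{1-\varepsilon})}$ for some $\varepsilon>0$.*

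The Exponential Time Hypothesis (ETH) excludes both conclusions. However, a recent preprint announces a refutation of its counting version [arXiv:2612.34699], which would also refute ETH. We neither use nor assess that claim, and we state Corollary 3 as an implication. Its conclusions require specific rates of improvement, which a $2^{o(n)}$ bound alone does not provide.

### 3.3 Faster Algorithms

For uniformity, the main task is to find a maximum independent set of $G_A$. A branching step first reduces the graph to $O(N)$ vertices. If degrees were then bounded, only $O(N/d)$ edges would cross a typical coordinate. We could guess the solution on these edges and split the cube.

High degrees are the obstacle. We remove it by computing a short list of *orientations* of the graph. Every independent set has total out-degree $O(N\log^4d)$ under one of them, so few of its members are tails of edges that cross a typical coordinate. The list comes from an entropy argument. A small random sample of a random independent set reveals enough to orient most of its incident edges toward it. The proofs are in Appendix C.

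**Theorem 4.** *For $d$ approval objectives, one can compute in time $2^{O(2^d\log^6d/d^{5/2})}$ a slate whose uniformity is optimal if the optimum differs from 4, and at least 3 otherwise. The slate is always optimal if the numbers $|a|$, $a\in A$, have the same parity.*

Consider uniformity on flat instances, or with any approximation ratio in $[4/3,2)$. In both settings the exponent $5/2$ is achievable, and it cannot be raised unless 3-SAT has an algorithm as in Corollary 3(1). Simpler arguments give exact algorithms for all instances.

**Proposition 5.** *For $d$ approval objectives, uniformity can be optimized in time $2^{O(2^d\log d/d^2)}$. Coverage and directed coverage can be optimized in time $2^{O(2^d\log d/d^{3/2})}$.*

### 3.4 Pure Dynamic Programming

Pure dynamic programs are commonly modeled by *$(\max,+)$-circuits*. Such a circuit has one real input per vertex, may use the constant 0, and applies binary maximum and addition gates. It *solves* a graph if it outputs the maximum weight of an independent set for every assignment of weights. For $G_A$, this is the maximum weight of a set of alternatives with pairwise distances at least 3.

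The core of our algorithm is such a circuit. Applying Theorem 1 to an expander shows that it is nearly as small as possible.

**Theorem 6.** *For every antichain $A\subseteq\{0,1\}^d$, the graph $G_A$ is solved by a $(\max,+)$-circuit with $2^{O(B\log^6d)}$ gates. For every large $d$, there is a flat $A$ that requires $2^{B/(\log d)^{O(1)}}$ gates.*

## 4 Discussion

Boehmer and Wittmann's enumeration can be improved by powers of $d$ in the exponent. Lowering the base of $2^d$ would require a $2^{O(n^{1-\varepsilon})}$-time algorithm for 3-SAT. Our bounds are asymptotic, and we do not expect the algorithms to be practical.

Two gaps remain. First, we do not reach the exponent $5/2$ for distinguishing uniformity 3 from 4 when parities are mixed. Our entropy argument needs the neighbors of a point across one coordinate to form a clique, and this fails for conflicts at distance 3. Second, for the two coverage measures, our algorithms have exponent $3/2$ while the barrier is at $5/2$.

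## A Background on the Tools

We use three published results.

**Fact A** (Gunby et al., 2023). *An antichain in $\{0,1\}^d$ with pairwise distances at least 5 has $O(B)$ elements.*

**Fact B** (a special case of Chandrasekaran et al., 2013). *Consider events determined by independent random variables with explicitly listed finite domains. Suppose that each event shares variables with at most $D\ge1$ others and has probability at most $(e(D+1))^{-2}$. Suppose also that its probability under any partial assignment is computable in polynomial time. Then an assignment avoiding all events can be found deterministically in polynomial time.*

**Fact C** (Korhonen, 2021). *Every $(\max,+)$-circuit that solves a graph of treewidth $w$ and maximum degree $D$ has $2^{\Omega(w/D)}$ gates.*

We also borrow several ideas.

- Routing through a random intermediate point is due to Valiant and Brebner [1981]. Leighton et al. [2001] round routings with the Local Lemma.
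- The checksum is that of Graham and Sloane [1980].
- The branching step is the container method of Kleitman and Winston [1982], used for codes by Dong et al. [2023] and algorithmically by Zamir [2023].
- Lemma 9 is a counting version of the distance-3 bound of Gunby et al.
- Removing correlations by conditioning on a random sample goes back to Montanari [2008] and Raghavendra and Tan [2012]. Lemma 10 combines this idea with the subcube hierarchy and a chain of sampling rates.

## B Hard Instances

We identify a layer with its conflict graph. Concatenating words turns a Cartesian product of layers into an induced subgraph of a layer, because distances add and every nonzero distance within a layer is at least 2. The graphs $K_2$ and $K_3$ are layers of dimensions 2 and 3. We may therefore use bits and triangles as factors at a constant cost in dimension each.

### B.1 Separating Wires

A *$K$-drawing* of a graph $\Gamma$ is a map $\varphi$ from its vertices to a layer with two properties. Call vertices $u,v$ *near* if $\|\varphi(u)-\varphi(v)\|\le2$. Adjacent vertices must be near, and every vertex must be near at most $K$ vertices, including itself.

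**Lemma 7.** *Let $\Gamma$ have maximum degree at most 4. Given a $K$-drawing in dimension $b$, where $K\geq2$, and a residue modulo 6 for every edge, one can compute in polynomial time a subdivision of $\Gamma$ that is an induced subgraph of a layer of dimension $b+O(\log K)$. Every edge becomes a path of length at least 6 with the prescribed residue.*

*Proof.* Call two edges near if they have near endpoints. Each edge is near at most $8K$ edges. Greedy coloring gives binary words $\chi(u)$ and $\chi(e)$ of even weight and length $O(\log K)$ that differ for distinct near vertices and for distinct near edges. It also gives each edge a *port* in $\{1,\dots,7\}$ such that edges sharing an endpoint have different ports.

We construct tuples $(z,\alpha,\beta,\gamma,\rho)$ in a Cartesian product. Here $z$ lies in the given layer, $\alpha$ and $\beta$ are binary words of length $O(\log K)$, $\gamma$ consists of seven triples of bits, and $\rho$ consists of three triangles. A vertex $u$ becomes $(\varphi(u),\chi(u),0,0,0)$.

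On the path of an edge $e=uv$, the triple of $\gamma$ belonging to its port runs through
$$000,\ 100,\ 110,\ 111,\ 011,\ 001,\ 000,$$
and the other triples stay zero. Call these values *phases* $0,\dots,6$. The values of $\gamma$ that can occur induce seven 6-cycles that share only the zero word. Each even phase consists of one point. In the odd phases, we make the following changes, one factor at a time:

- In phase 1, change $\beta$ from $0$ to $\chi(e)$.
- In phase 3, change $(z,\alpha)$ from $(\varphi(u),\chi(u))$ to $(\varphi(v),\chi(v))$.
- In phase 5, change $\beta$ back to $0$.

Each triangle may stay fixed, move out in phase 1 and back in phase 5, or advance once in each odd phase. It thus adds 0, 2, or 3 steps. The possible totals include $0,2,3,4,5,7$, so every residue can be obtained.

It remains to show that the subdivision is induced. Suppose that two of its points coincide or are adjacent. Their $z$-entries are then within distance 2, and their $\gamma$-entries are equal or consecutive on one cycle.

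If both points are in phases 2 to 4, their $\beta$-entries are the colors of near edges and differ in at most one bit. Colors have even weight, so the edges are the same.

Otherwise, neither point is in phase 3. Each then has $(z,\alpha)=(\varphi(u),\chi(u))$ for the closer endpoint $u$ of its path. The same parity argument shows that $u$ is the same for both. Either one point represents $u$ itself, or the two ports agree and hence so do the edges.

In both cases, the points are the same vertex or lie on one path in equal or consecutive phases. Within a phase, every factor changes at most once, so the phase is an induced path. The point of an even phase agrees outside $\gamma$ with exactly one point of each neighboring phase. Hence there are no unintended coincidences or adjacencies. ∎

### B.2 Routing in a Layer

Let $L_m$ be a largest layer of $\{0,1\}^{m+1}$, with coordinates $0,\dots,m$. Given a *schedule* $i_1,\dots,i_T\in\{1,\dots,m\}$, a *trajectory* is a sequence $x^0,\dots,x^T$ in $L_m$ in which $x^t$ either equals $x^{t-1}$ or arises from it by exchanging entries $0$ and $i_t$. It *visits* the pairs $(t,x^t)$.

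**Lemma 8.** *There is a schedule with $T=O(m\log^2m)$ and the following property. For every graph of maximum degree at most 4 on a subset of $L_m$, one can compute in time polynomial in $|L_m|$ a trajectory from $u$ to $v$ for each edge $uv$ such that each pair $(t,x)$ is visited $O(\log m)$ times.*

*Proof.* Batcher's [1968] sorting network gives a sequence of $O(m\log^2m)$ transpositions such that every permutation of the coordinates is the product of a subsequence. Replace each $(i\,j)$ with $i,j\ne0$ by $(0\,i)(0\,j)(0\,i)$. The schedule is the resulting sequence followed by its reverse.

For an edge $uv$, choose a uniformly random pair of permutations with $\pi(u)=\pi'(v)$. Each of $\pi,\pi'$ is uniformly distributed. Apply $\pi$ during the first half of the schedule and undo $\pi'$ during the second.

For fixed $\pi$, the position at a given time in the first half is an injective function of $u$. The same holds for $\pi'$ and $v$ in the second half. Each pair is therefore visited at most 4 times in expectation. This is a fractional multicommodity flow on the pairs $(t,x)$. Linear programming and path decomposition thus give distributions of polynomial support with the same bound.

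We round in two steps. First, draw $m$ independent candidate trajectories for each edge. The number $Y$ of candidates visiting a pair satisfies $\mathbb E\,2^Y\le e^{4m}$. The method of conditional expectations, applied to the sum of $2^Y$ over all pairs, finds candidates with
$$Y\le\log\bigl((T+1)2^{m+1}e^{4m}\bigr)\le8m$$
for every pair.

Second, let every edge choose one of its candidates uniformly and independently. The number of visits to a pair is a sum of independent indicators with mean at most 8. It exceeds $9\log m$ with probability at most $e^8m^{-9}$. This event shares variables with at most $8m^2(T+1)<m^4$ others, and its conditional probabilities can be computed by dynamic programming. Fact B completes the proof. ∎

### B.3 Proof of Theorem 1

Choose the least $m$ with $|L_m|\ge n$. Then $m=\Theta(\log n)$ and $2^m=O(n\sqrt m)$. Place the vertices of $G$ on distinct points of $L_m$ and apply Lemma 8.

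**A first embedding.** The trajectories draw a subdivision of $G$ in $L_m$. Each point receives $O(T\log m)$ vertices and has $O(m^2)$ neighbors, so this is an $m^{O(1)}$-drawing. Lemma 7 gives the following statement.

$(*)$ *Every $n$-vertex graph of maximum degree at most 4 has an induced subdivision in a layer of dimension $b$ with $2^b\le n(\log n)^{O(1)}$.*

We sharpen this by applying $(*)$ to a much smaller graph.

**The control graph.** The *signature* of $x\in L_m$ is
$$\sigma(x)=\Bigl(x_0,\ \sum_{i=1}^m ix_i\bmod m\Bigr)\in\{0,1\}\times\mathbb Z_m.$$
Since $1,\dots,m$ are distinct modulo $m$, signatures have two properties.

(a) Adjacent points have different signatures.

(b) The neighbors $y$ of $x$ with $y_0\ne x_0$ have pairwise different signatures.

If step $t$ changes a point, it changes the signature by the involution $f_t$ given by $f_t(0,s)=(1,s-i_t)$ and $f_t(1,s)=(0,s+i_t)$.

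The *control graph* has a vertex $(t,\varsigma)$ for every time $t\in\mathbb Z_T$ and signature $\varsigma$. Times $0$ and $T$ are thus identified. It joins $(t-1,\varsigma)$ to $(t,\varsigma)$ and to $(t,f_t(\varsigma))$. This graph has $2mT$ vertices and maximum degree 4. By $(*)$, it has an induced subdivision $\mathcal C$ in a layer of dimension $b$ with $2^b\le m^2(\log m)^{O(1)}$.

**The final drawing.** Draw each vertex $u$ of $G$ at $(u,c)\in L_m\times\mathcal C$, where $c$ represents $(0,\sigma(u))$. For step $t$ of a trajectory, let $c_0,\dots,c_r$ be the path of $\mathcal C$ that represents the edge from $(t-1,\sigma(x^{t-1}))$ to $(t,\sigma(x^t))$. Replace the step by
$$(x^{t-1},c_0),\ (x^{t-1},c_1),\ (x^t,c_1),\ (x^t,c_2),\ \dots,\ (x^t,c_r).$$
This draws a subdivision $\Gamma$ of $G$.

A vertex $c$ of $\mathcal C$ determines the time up to two choices. By Lemma 8, each point $(x,c)$ is therefore used $O(\log m)$ times. Moreover, $c$ occurs with at most two signatures, and if there are two, their first entries differ.

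A used point within distance 2 of a used point $(x,c)$ has one of two forms:

- It is $(x,c')$ with $c'\ne c$. There are at most four of these, since $\mathcal C$ is induced.
- It is $(y,c)$. There are at most two of these, by (a) and (b).

We thus have an $O(\log m)$-drawing of $\Gamma$. Apply Lemma 7, prescribing residue 5 for one edge of $\Gamma$ on each subdivided edge of $G$ and residue 0 for the others. The final dimension $d=m+1+b+O(\log\log m)$ satisfies $2^d\le n\,m^{5/2}(\log m)^{O(1)}$. ∎

### B.4 Proofs of Theorem 2 and Corollary 3

The classical reductions [Garey et al., 1976] turn the formula into a graph $G$ of maximum degree 3 with $n'=O(n)$ vertices and an integer $\kappa\le n'$. The formula is satisfiable if and only if the vertex cover number satisfies $\mathrm{vc}(G)\le\kappa$. Below, $\ell_e$ denotes the length of the path that replaces an edge $e$.

**Uniformity.** Apply Theorem 1 to $G$. Inserting two vertices into an edge raises the independence number by exactly one. Since every $\ell_e$ is odd, $G_A$ has independence number $n'-\mathrm{vc}(G)+\sum_e(\ell_e-1)/2$. Set $k=n'-\kappa+\sum_e(\ell_e-1)/2$. As $A$ is flat, a slate has uniformity at least 4 if it is independent, and uniformity 2 otherwise.

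**Coverage and directed coverage.** Attach a leaf to every vertex of $G$ to obtain $G^+$. First subdivide every edge of $G^+$ once. A minimum dominating set may be assumed to contain the $n'$ neighbors of the leaves. These dominate everything except the midpoints of the edges of $G$. Choosing such a midpoint is never better than choosing an endpoint, so the domination number is $n'+\mathrm{vc}(G)$.

Next, replacing an edge $uv$ by a path $u,a,b,c,v$ raises the domination number by exactly one. To extend a dominating set, add $c$ if it contains $u$, otherwise add $a$ if it contains $v$, and otherwise add $b$. Conversely, a dominating set of the new graph meets $\{a,b,c\}$. If it contains exactly one of these vertices, delete it. If it contains more, replace them by $u$.

Now apply Theorem 1 to $G^+$. Since $\ell_e\equiv2\pmod3$, the domination number of $G_A$ is $n'+\mathrm{vc}(G)+\sum_e(\ell_e-2)/3$. Set $k=n'+\kappa+\sum_e(\ell_e-2)/3$. A slate has $I_C\le2$ if it dominates $G_A$ and $I_C\ge4$ otherwise, and $I_{DC}=I_C/2$.

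Adding constant objectives if necessary gives the stated value of $d$ and proves Theorem 2. For Corollary 3, observe that $2^d/d^{5/2+\delta}\le n(\log\log n)^{O(1)}/(\log n)^\delta$ and $c^d=n^{\log c+o(1)}$. ∎

## C Faster Algorithms

### C.1 Large Antichains Have Many Conflicts

**Lemma 9.** *There are constants $c_0,C_0>0$ such that, for every antichain $W$ with $|W|\ge C_0N$, the graph $G_W$ has a vertex of degree at least $c_0d|W|/N$.*

*Proof.* View points as subsets of $\{1,\dots,d\}$, and let $D$ consist of all subsets of members of $W$. Call an edge of the hypercube *sensitive* if exactly one endpoint lies in $D$. As $D$ is closed under subsets, the number of sensitive edges is
$$\sum_{x\in D}(d-2|x|)\le\tfrac12\sum_x\bigl|d-2|x|\bigr|\le2^{d-1}\sqrt d.$$
The set $R$ of points incident with at least $d/9$ sensitive edges therefore satisfies $|R|\le9dN$.

By Hoeffding's inequality, only $O(N)$ points violate $d/3\le|u|\le2d/3$. For large $C_0$, at least half of the points $u\in W$ satisfy these bounds. Fix such a point.

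For $i\in u$ and $j\notin u$, the path $u-i,\ u-i+j,\ u+j$ starts in $D$. It ends outside $D$ because $W$ is an antichain, so it contains a sensitive edge. There are at least $2d^2/9$ such paths, and they are edge-disjoint. Each of their edges is incident with a hypercube neighbor of $u$. The neighbors outside $R$ account for at most $d^2/9$ sensitive edges, so $u$ has at least $d/9$ neighbors in $R$.

For $z\in R$, let $n_z$ count the points of $W$ at distance 1 from $z$. Then $\sum_zn_z\ge d|W|/18$, and the mean of the $n_z$ is at least $|W|/(162N)\ge2$. By convexity,
$$\sum_{z\in R}n_z(n_z-1)\ge\frac{d|W|}{18}\cdot\frac{|W|}{324N}.$$
The left side counts ordered adjacent pairs of $G_W$, each at most twice. The claimed bound thus holds for the average degree. ∎

### C.2 Sampling a Random Independent Set

Let $W\subseteq\{0,1\}^d$, and let $X$ be a random independent set of $G_W$ with an arbitrary distribution. Write $X_u$ for the indicator of $u\in X$, and $X_Z=(X_u)_{u\in Z}$. We measure entropy $\mathrm H$ and mutual information $\mathrm I$ in nats and put $h=\sum_{u\in W}\mathrm H(X_u)$.

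For $u\in W$ and $1\le i\le d$, consider the points of $W$ that agree with $u$ in coordinates $i+1,\dots,d$. They *split* into $\mathrm{own}(u,i)$, those that also agree with $u$ in coordinate $i$, and $\mathrm{opp}(u,i)$, those that do not. The splits form a binary hierarchy, and $\mathrm{own}(u,i)$ grows with $i$.

The *class* of an edge is the larger of the two coordinates in which its endpoints differ. We use two observations:

- If $uv$ has class $i$, then $\mathrm{own}(v,i)=\mathrm{opp}(u,i)$.
- The class-$i$ neighbors of $u$ form a clique, so at most one of them lies in $X$.

Give the points independent uniform times $t_u\in[0,1)$, independently of $X$, and let $Z_\tau=\{u:t_u<\tau\}$. All conditional probabilities and information quantities below are also conditioned on the times. Define
$$p^\tau_{u,i}=\Pr\bigl[X_u=1\mid X_{\mathrm{own}(u,i)\cap Z_\tau}\bigr],\qquad \psi(\sigma,\tau)=\mathbb E\sum_{(u,v)}p^\sigma_{u,i}\,p^\tau_{v,i}.$$
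The sum ranges over ordered adjacent pairs, and $i$ is the class of $uv$. The function $\psi$ is symmetric. Since $p^1_{u,i}=X_u$ and $X$ is an independent set, $\psi(1,1)=0$.

**Lemma 10.** *For every integer $\ell\ge1$, there is a $\tau\le2^{1-\ell}$ with $\psi(1,\tau)\le32\ell^2h$.*

*Proof.* Let
$$\Delta(\sigma,\tau)=\sum_{u,i}\mathrm I\bigl(X_u;X_{\mathrm{opp}(u,i)\cap Z_\tau}\mid X_{\mathrm{own}(u,i)\cap Z_\sigma}\bigr).$$
This is nondecreasing in $\tau$, and $\Delta(1,\tau)=0$.

*Step 1: $\Delta$ is small on average.* Fix a split $(L,R)$. Apply the chain rule to $L\cap Z_\tau$ in order of time, and average over the times. This gives
$$\mathrm I(X_{L\cap Z_\tau};X_{R\cap Z_\tau})=\int_0^\tau\sum_{u\in L}\mathrm I\bigl(X_u;X_{R\cap Z_\tau}\mid X_{(L\setminus\{u\})\cap Z_\sigma}\bigr)\,d\sigma.$$
Replacing $L\setminus\{u\}$ by $L$ multiplies the integrand by $1-\sigma\le1$.

The left side equals $\mathrm H(X_{L\cap Z_\tau})+\mathrm H(X_{R\cap Z_\tau})-\mathrm H(X_{(L\cup R)\cap Z_\tau})$. Its sum over the hierarchy telescopes to $\tau h-\mathrm H(X_{Z_\tau})\le\tau h$. Using each split in both orders, we obtain
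$$\int_0^\tau\Delta(\sigma,\tau)\,d\sigma\le2\tau h.\tag{1}$$

*Step 2: $\Delta$ controls $\psi$.* Fix $\sigma$ and $\tau$. Let $w_{u,i}$ be the sum of $p^\tau_{v,i}$ over the class-$i$ neighbors $v$ of $u$. Its terms are probabilities of disjoint events, all conditioned on $X_{\mathrm{opp}(u,i)\cap Z_\tau}$. Hence $w_{u,i}\le1$. Let
$$q_{u,i}=\Pr\bigl[X_u=1\mid X_{\mathrm{own}(u,i)\cap Z_\sigma},X_{\mathrm{opp}(u,i)\cap Z_\tau}\bigr].$$
The data that define $q_{u,i}$ determine $w_{u,i}$. Therefore
$$\psi(\sigma,\tau)=\mathbb E\sum_{u,i}w_{u,i}\,p^\sigma_{u,i},\qquad\psi(1,\tau)=\mathbb E\sum_{u,i}w_{u,i}X_u=\mathbb E\sum_{u,i}w_{u,i}\,q_{u,i}.$$
Apply the triangle inequality in $L^2$, and then the Hellinger bound $(\sqrt q-\sqrt p)^2\le\mathrm{KL}(q\|p)$ for Bernoulli distributions:
$$\Bigl(\sqrt{\psi(1,\tau)}-\sqrt{\psi(\sigma,\tau)}\Bigr)^2\le\mathbb E\sum_{u,i}\Bigl(\sqrt{q_{u,i}}-\sqrt{p^\sigma_{u,i}}\Bigr)^2\le\Delta(\sigma,\tau).\tag{2}$$

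*Step 3: Lowering the rate.* Put $\tau_0=1$. For $j\ge1$, inequality (1) gives a $\tau_j\in[2^{-j},2^{1-j}]$ with $\Delta(\tau_j,\min(1,2^{2-j}))\le8h$. Consequently, both $\Delta(\tau_j,\tau_{j-1})$ and $\Delta(\tau_{j-1},\tau_j)$ are at most $8h$. Two applications of (2) and the symmetry of $\psi$ yield
$$\sqrt{\psi(1,\tau_j)}\le\sqrt{\psi(\tau_{j-1},\tau_j)}+\sqrt{8h}\le\sqrt{\psi(1,\tau_{j-1})}+2\sqrt{8h}.$$
Starting from $\psi(1,\tau_0)=0$, we get $\psi(1,\tau_\ell)\le32\ell^2h$. ∎

### C.3 Orientations

The *cost* of a vertex set under an orientation is the sum of its out-degrees.

**Lemma 11.** *There is a constant $C_1$ with the following property. If $W\subseteq\{0,1\}^d$ has $n$ points and $X$ is a random independent set of $G_W$, then some fixed orientation gives $X$ cost at most $C_1n\log^4d$ with probability at least $2^{-1-n/d}$.*

*Proof.* Let $J=\lceil2\log d\rceil$ and $\ell=1+\lceil\log(4Jd)\rceil$. We orient the edges in rounds $j=0,\dots,J-1$, each of which uses fresh times and reveals some of the $X_u$. Before round $j$, the history determines a set $W_j$ whose internal edges are exactly the unoriented ones. We start with $W_0=W$ and maintain
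$$\mathbb E|X\cap W_j|\le2^{-j}n.\tag{3}$$

In round $j$, apply Lemma 10 to $W_j$ and the distribution of $X\cap W_j$ given the history. This yields a $\tau\le1/(4Jd)$. Reveal $X_{Z_\tau}$, put $\theta=2^{-j-1}$, and define
$$W_{j+1}=\{v\in W_j:\ p^\tau_{v,i}<\theta\text{ for some }i\}.$$
Orient every edge inside $W_j$ that has an endpoint outside $W_{j+1}$ toward such an endpoint.

To verify (3), fix $v$. The sets $\mathrm{own}(v,i)$ are nested. Hence the event that $i$ is the first index with $p^\tau_{v,i}<\theta$ is determined by the data that define $p^\tau_{v,i}$. Given this event, $v\in X$ has probability less than $\theta$. Summing over these disjoint events gives $\Pr[v\in X\cap W_{j+1}]\le\theta$.

An edge of class $i$ that is oriented from $u$ to $v$ in this round contributes $X_u\le X_u\,p^\tau_{v,i}/\theta$ to the cost. The expected cost of the round is thus at most $32\ell^2\,\mathbb E[h_j]/\theta$, where $h_j$ is the value of $h$ in this round.

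The function $p\mapsto p\ln(e/p)$ is concave, increases on $[0,1]$, and bounds the binary entropy from above. By (3) and Jensen's inequality, $\mathbb E[h_j]\le2^{-j}(j+1)n$. Round $j$ therefore costs at most $64\ell^2(j+1)n$ in expectation.

Finally, orient the edges inside $W_J$ by a fixed rule. Degrees are below $d^2$, so by (3) this costs at most $n$ in expectation. The total expected cost is at most some $M=O(n\log^4d)$.

We may draw the times for all points and rounds in advance. Every revealed point lies in the set $Z^*$ of points whose time is below $1/(4Jd)$ in some round, and $\mathbb E|Z^*|\le n/(4d)$. By Markov's inequality, we can fix the times so that $|Z^*|\le n/d$ and the expected cost is at most $2M$.

The cost is then at most $4M$ with probability at least $1/2$. The orientation is now a function of $X_{Z^*}$, so it takes at most $2^{n/d}$ values. One of them has the required property. ∎

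Lemma 11 is an existence statement. To compute the orientations, we apply it to pieces that are small enough for exhaustive search.

**Lemma 12.** *If $|W|\le C_0N$, one can compute in time $2^{O(B)}$ a list of $2^{O(B)}$ orientations of $G_W$ such that every independent set has cost $O(N\log^4d)$ under one of them.*

*Proof.* Divide the coordinates into three groups of nearly equal size. A *cell* consists of the points of $W$ with prescribed entries on one group. There are $O(2^{d/3})$ cells, each with $O(2^{2d/3})$ points, and every point lies in three cells. The endpoints of an edge differ in only two coordinates, so every edge lies inside some cell.

For a cell with $n$ points, say that an orientation *serves* the independent sets to which it gives cost at most $C_1n\log^4d$. Repeatedly choose an orientation that serves the most unserved sets. Lemma 11, applied to the uniform distribution on the unserved sets, shows that each step serves at least a $2^{-1-n/d}$ fraction of them. The process ends after at most $(n+1)2^{1+n/d}$ steps. Exhaustive search takes time $2^{O(nd^2)}\le2^{O(B)}$.

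Combine one chosen orientation per cell in all possible ways, orienting each edge as in the first cell that contains it. The logarithm of the number of combinations is at most $3|W|/d+O(d\,2^{d/3})=O(B)$. For every independent set, some combination serves its intersection with every cell. The resulting cost is at most $3C_1|W|\log^4d$. ∎

### C.4 The Algorithms

We repeatedly use that, for $s\ge B$, the cube has $2^{O(s\log d)}$ subsets of size at most $s$.

**Lemma 13.** *For every antichain $A$, a maximum weight independent set of $G_A$ can be found with $2^{O(B\log^6d)}$ operations. Its weight is computed by a $(\max,+)$-circuit of that size.*

*Proof.* *Stage 1.* Start with $(F,W)=(\emptyset,A)$. While $|W|\ge C_0N$, take the first vertex of maximum degree in $G_W$ and branch. Either delete it from $W$, or move it to $F$ and delete its neighbors from $W$.

By Lemma 9, the second branch multiplies $|W|$ by at most $1-c_0/B$. Since $|A|\le d^{3/2}N$, we always have $|F|=O(B\log d)$. A leaf of the branching is determined by $F$, so there are $2^{O(B\log^2d)}$ leaves. The independent sets of $G_A$ are exactly the sets $F\cup S$ where $(F,W)$ is a leaf and $S$ is independent in $G_W$.

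*Stage 2.* At each leaf, try every orientation from Lemma 12 and every set $P$ of $r=\lceil\frac52\log d\rceil$ coordinates. An edge *crosses* $P$ if its endpoints differ on $P$. Let $Z$ be the set of tails of crossing edges. For a sufficiently large constant $C_2$, try every independent set $Y\subseteq Z$ with $|Y|\le C_2B\log^5d$.

Delete $Z$ and the neighbors of $Y$ from $W$. No crossing edge remains. Grouping the remaining points by their entries on $P$ therefore gives mutually nonadjacent parts, each with at most $2^{d-r}\le B$ points. Solve each part exhaustively and add $F\cup Y$. Return the best set found.

Every set produced is independent. Conversely, fix an independent set $S$ of $G_W$ and an orientation under which it has cost $O(N\log^4d)$. An edge crosses a uniformly random $P$ with probability at most $2r/d$. For some $P$, we thus have
$$|S\cap Z|\le\frac{2r}{d}\cdot O(N\log^4d)=O(B\log^5d).$$
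The choice $Y=S\cap Z$ is then tried, and it produces a set at least as heavy as $F\cup S$.

The $2^{O(B\log^6d)}$ choices of $Y$ dominate the running time. None of the enumerations depends on the weights, which enter only through sums and maxima. ∎

*Proof of Theorem 4.* By Fact A, a slate of uniformity at least 5 has at most $C_3B$ elements for some constant $C_3$. If $k\le C_3B$, enumerate all slates in time $2^{O(B\log d)}$.

Otherwise, the optimum is 2, 3, or 4. Compute a maximum independent set by Lemma 13. If it has fewer than $k$ elements, every slate has uniformity 2. If not, any $k$ of its elements form a slate of uniformity at least 3. When all approval counts have the same parity, all distances are even, so this slate has uniformity 4. ∎

*Proof of Proposition 5.* For uniformity, it remains to find a maximum independent set of the graph $G'$ that joins alternatives at distance at most 3. Such a set is also independent in $G_A$, so we can run Stage 1. Discard the leaves where $F$ is not independent in $G'$. At the others, delete the $G'$-neighbors of $F$ from $W$.

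Continue branching in $G'[W]$ while some vertex has degree at least $\sqrt d$. This adds $O(N/\sqrt d)$ vertices to $F$, so there are $2^{O(N\log d/\sqrt d)}$ leaves in total. At each leaf, $G'[W]$ has $O(N\sqrt d)$ edges. Some set $P$ of $r$ coordinates is therefore crossed by only $O(N\log d/\sqrt d)$ edges. Let $Z$ contain one endpoint of each, try all independent $Y\subseteq Z$, and finish as in Stage 2. The total time is $2^{O(N\log d/\sqrt d)}$.

For the coverage measures, assume $k<|A|$. Every slate then has $I_C\ge2$ and $I_{DC}\ge1$. Compute an inclusion-maximal independent set $S$ of $G_A$. Every slate containing $S$ attains both bounds, which settles the case $k\ge|S|$. Otherwise, Lemma 9 gives $k<|S|<C_0N$, and we enumerate all slates in time $2^{O(N\log d)}$. ∎

*Proof of Theorem 6.* The upper bound is Lemma 13. For the lower bound, let $n$ be the largest even integer below $B/(\log d)^c$, for a large constant $c$. Take a cubic expander on $n$ vertices, which has treewidth $\Omega(n)$ [Grohe and Marx, 2009].

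Theorem 1 realizes a subdivision of this graph as $G_A$ in dimension at most $d$, and constant objectives raise the dimension to exactly $d$. The subdivision has maximum degree 3 and treewidth $\Omega(n)$. By Fact C, every circuit that solves it has $2^{\Omega(n)}$ gates. ∎
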